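\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mycor}{Corollary}
\newenvironment{myexample}
  {\par\smallskip\noindent{\bf Running example:} \itshape}{\par\smallskip}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\par\smallskip}
\newcommand{\DLex}{\mbox{\sc DoubleLex}\xspace}
\newcommand{\SLex}{\mbox{\sc SnakeLex}\xspace}
\newcommand{\RowColSym}{\mbox{\sc RowWiseLexLeader}\xspace}
\newcommand{\free}{\mathord{*}}

\begin{document}

\title{A Short Proof that Enforcing Domain Consistency\\
on DoubleLex is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \DLex constraint requires a matrix of variables to be sorted
lexicographically both by rows and by columns. Katsirelos, Narodytska and
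Walsh showed that enforcing domain consistency on it is NP-hard, even with
0/1 variables. Their proof uses two kinds of gadget, ten intermediate
properties and a global counting argument. We prove the same theorem by a
direct reduction from SAT. The matrix is the literal--clause incidence matrix
of the formula, padded with zeroes and given a border, and each direction of
the reduction is checked by comparing neighbouring rows and columns. We also
give a self-contained proof of their positive result, that the least matrix
under row and column permutations can be found in polynomial time when the
number of rows is bounded. There we keep their algorithm.
\end{abstract}

\section{Introduction}

When the rows and the columns of a matrix model are interchangeable, a solver
can meet the same solution in many disguises. The usual remedy is to insist
that both rows and columns are sorted \cite{flener,shlyakhter}, a constraint
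known as \DLex. Katsirelos, Narodytska and Walsh \cite{knw10} give two
principal results on the complexity of dealing with such symmetry. With a
bounded number of rows, the least member of a symmetry class can be
recognized in polynomial time (their Theorem~1). In general, even enforcing
domain consistency on \DLex is NP-hard (their Theorem~3).

The first result already has a proof of one paragraph. We include a proof, but
claim no real simplification of it. The second is the one with a difficult
proof. It is only outlined in \cite{knw10}, and the full argument fills
several pages of \cite{knw09}. Our contribution is a short proof of this
theorem at its full strength, for 0/1 variables. The only result that we
assume is that satisfiability of formulae in conjunctive normal form (SAT) is
NP-complete \cite{cook,karp}.

\section{Formal background}

For vectors $u$ and $v$ of equal length, $u \leq_{\rm lex} v$ means that $u=v$
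or that $u$ has the smaller entry at the first position where they differ. We
read rows from left to right and columns from top to bottom. A sequence of
vectors is \emph{ordered} if each is $\leq_{\rm lex}$ the next. A matrix
satisfies \DLex if its rows are ordered and its columns are ordered.

Each cell of a matrix model is a variable with a finite domain. A
\emph{solution} of a constraint is a choice of values from the domains that
satisfies it, and a value of a variable is \emph{supported} if some solution
uses it. To enforce \emph{domain consistency} (DC) is to delete exactly the
unsupported values. This empties the domains iff there is no solution. Hence
enforcing DC is at least as hard as deciding whether a solution exists, a
standard observation \cite{bhhw}.

We describe a matrix of 0/1 variables by writing $0$ or $1$ for a cell fixed
to that value, and a star $\free$ for a cell with domain $\{0,1\}$. Different
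stars are different variables. We write $w^k$ for $k$ consecutive copies of a
string $w$.

\section{Breaking row and column symmetry}

The \emph{symmetry class} of a matrix consists of the matrices obtained by
permuting its rows and its columns. We compare matrices lexicographically
after concatenating their rows. The \RowColSym constraint, an instance of the
lex-leader method \cite{cglr}, accepts only the least matrix in each class.
The next result and its algorithm are from \cite{knw10}. They are not needed
in Section~\ref{sec:dlex}.

\begin{mytheorem}
\label{tm:rows}
Given a complete assignment $X$ to an $n$ by $m$ matrix, we can find the least
matrix in its class, and so check \RowColSym, in $O(n!\,nm\log m)$ time.
(Values are compared in constant time, and $\log m$ is read as $1$ if $m=1$.)
\end{mytheorem}
\myproof
If two neighbouring columns are out of order, swapping them decreases the
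first row in which they differ and leaves the rows above it unchanged. So the
least matrix in the class has ordered columns. It is therefore the least of
the $n!$ matrices obtained by permuting the rows of $X$ and then sorting the
columns. Each sort takes $O(m\log m)$ comparisons of $O(n)$ time each.
\myqed

The proof in \cite{knw10} mentions only the non-identity row permutations. The
identity must be tried too, as otherwise the matrix with rows $10$ and $11$
would be accepted.

\section{Double Lex}
\label{sec:dlex}

We now come to the main proof. Each clause gets two columns, which the last
row of the matrix puts in the wrong order. Any literal of the clause can
repair this by placing a 1 in its own row. That row is followed by a row of
zeroes, so it needs repair in turn. This takes a step from 0 to 1 in a column
further left, and a literal and its negation have only one such step between
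them.

\begin{mytheorem}
\label{tm:dlex}
Deciding whether a \DLex constraint on 0/1 variables has a solution is
NP-complete. Hence enforcing DC on \DLex is NP-hard, even when every domain is
a subset of $\{0,1\}$.
\end{mytheorem}
\myproof
A solution can be checked in linear time, so the problem is in NP. Let $F$ be
a SAT instance with variables $x_1,\ldots,x_n$ and clauses $C_1,\ldots,C_m$,
where $n,m\geq 1$. Each row of our matrix has a \emph{left part} of $n+1$
cells and a \emph{right part} of $m$ pairs of cells, one pair for each clause.
For a literal $\ell$, let $R(\ell)$ be the right part whose $j$th pair is
$0\free$ if $\ell\in C_j$, and $00$ otherwise. From top to bottom, the rows of
the matrix $M(F)$ are:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}c@{\quad}|@{\quad}c}
\mbox{header, for } j=m,\ldots,1
  & 0^{n+1} & (00)^{j-1}\,11\,(00)^{m-j}\\ \hline
\mbox{block $i$, for } i=1,\ldots,n
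  & 0^{n-i}\,\free\,1^{i} & R(x_i)\\
  & 0^{n-i}\,\free\,1^{i} & (00)^m\\
  & 0^{n-i}\,\free\,1^{i} & R(\neg x_i)\\
  & 0^{n-i}\,\free\,1^{i} & (00)^m\\ \hline
\mbox{last row}
  & 1^{n+1} & (10)^m
\end{array}
\]
We call the four stars in the left part of a block its \emph{switch}. The
matrix has $4n+m+1$ rows and $n+2m+1$ columns, and can be built in polynomial
time. We show that \DLex on $M(F)$ has a solution iff $F$ is satisfiable.

\smallskip
\noindent($\Rightarrow$)
Take a solution, and call a literal $\ell$ \emph{chosen} if some star of
$R(\ell)$ is set to~1. Every clause contains a chosen literal, since otherwise
its two columns would agree until the last row, where they read $1,0$.

The row of a chosen literal has a larger right part than the next row, so it
must have a smaller left part. The switch therefore reads $0,1$ in these two
rows. If both $x_i$ and $\neg x_i$ were chosen, the switch of block $i$ would
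read $0,1,0,1$, and the second row of the block would exceed the third. We can
thus make all the chosen literals true, which satisfies $F$.

\smallskip
\noindent($\Leftarrow$)
Take a satisfying assignment. Set the stars of $R(\ell)$ to 1 if $\ell$ is
true, and to 0 otherwise. Set the switch of block $i$ to $0,1,1,1$ if $x_i$ is
true, and to $0,0,0,1$ otherwise. Every left part now has the form
$0^{n+1-k}1^k$, with $k=0$ in the header, $k\in\{i,i+1\}$ in block $i$, and
$k=n+1$ in the last row. Going down the matrix, $k$ never decreases.

\emph{Rows.} The header is ordered, since its pair $11$ moves left. The value
of $k$ rises immediately after the header, and immediately after the row of
each true literal. Every other row of a block has a zero right part, so it too
is $\leq_{\rm lex}$ the next row.

\emph{Columns.} The first $n+1$ columns are ordered, since every left part is
non-decreasing. In the header these columns are zero, while the two columns of
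$C_j$ have a single 1, in row $m+1-j$. So the header orders all remaining
neighbours, except two columns of the same clause. Those first differ in the
topmost row of a true literal of the clause, where they read $0,1$.
\myqed

\begin{myexample}
Let $F=(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$. On the left is $M(F)$. On
the right is the solution obtained by making $x_1$ true and $x_2$ false.
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{r@{\quad}ccc|cc@{\quad}cc}
         &0&0&0     &0&0    &1&1\\
         &0&0&0     &1&1    &0&0\\ \cline{2-8}
x_1      &0&\free&1 &0&\free&0&0\\
         &0&\free&1 &0&0    &0&0\\
\neg x_1 &0&\free&1 &0&0    &0&\free\\
         &0&\free&1 &0&0    &0&0\\ \cline{2-8}
x_2      &\free&1&1 &0&\free&0&0\\
         &\free&1&1 &0&0    &0&0\\
\neg x_2 &\free&1&1 &0&0    &0&\free\\
         &\free&1&1 &0&0    &0&0\\ \cline{2-8}
         &1&1&1     &1&0    &1&0
\end{array}
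\qquad\Rightarrow\qquad
\begin{array}{ccc|cc@{\quad}cc}
0&0&0&0&0&1&1\\
0&0&0&1&1&0&0\\ \hline
0&0&1&0&1&0&0\\
0&1&1&0&0&0&0\\
0&1&1&0&0&0&0\\
0&1&1&0&0&0&0\\ \hline
0&1&1&0&0&0&0\\
0&1&1&0&0&0&0\\
0&1&1&0&0&0&1\\
1&1&1&0&0&0&0\\ \hline
1&1&1&1&0&1&0
\end{array}
\]
\end{myexample}

The same matrix shows that pruning remains hard when the constraint is already
known to have a solution.

\begin{mycor}
Given a \DLex constraint on 0/1 variables together with one of its solutions,
deciding whether a given value of a given cell is supported is NP-complete.
\end{mycor}
\myproof
A solution using the value is a certificate. For hardness, obtain $F'$ from
$F$ by adding the same new variable $z$ to every clause as a positive literal.
Making $z$ true gives a solution for $M(F')$. Consider the second cell in the
switch of $z$. If $F$ is satisfiable, we can satisfy $F'$ with $z$ false, and
the solution built above sets this cell to 0. Conversely, if a solution sets
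this cell to 0 then $z$ is not chosen, so the chosen literals satisfy $F$.
\myqed

\section{Other related work}

The closest work is the proof by Katsirelos, Narodytska and Walsh
\cite{knw09}, which is the only earlier proof of Theorem~\ref{tm:dlex} that we
know. Three of our devices come from it: wrongly ordered neighbours that must
be repaired at an earlier position, a column segment that can step from 0 to 1
only once (their ``switcher''), and a staircase header that separates columns.

The two reductions use these devices differently. Theirs starts from positive
1-in-3SAT. Assigning a variable \emph{creates} wrongly ordered pairs of
columns, one for each occurrence, and a cascade of indicator and dependent
cells forces all of these pairs to appear. Each clause has an 18 row gadget
that can repair at most three pairs. Counting the pairs created and repaired
over the whole matrix then shows that the assignment is well defined and
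satisfies the clauses. In our reduction the wrongly ordered pairs are fixed in
advance by one row, and the literals \emph{repair} them. A true literal need
only be allowed to act, so nothing has to force its occurrences to agree. This
removes the cascade, the clause gadgets and the counting argument.

\DLex is due to Shlyakhter \cite{shlyakhter} and to Flener {\it et al.}
\cite{flener}. Frisch {\it et al.} raised the problem of propagating the two
orderings together \cite{frisch}. For the rows alone, or the columns alone,
Carlsson and Beldiceanu enforce DC in polynomial time \cite{lexchain}.
Narodytska and Walsh use Theorem~\ref{tm:dlex} as the starting point of their
hardness proof for \SLex \cite{nw13}. Huang and Lee bound the number of
symmetric solutions that \DLex leaves \cite{huanglee}. Anders, Brenner and
Rattan study the complexity of breaking all row and column symmetry by
predicates other than the lex-leader \cite{abr}.

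\section{Conclusions}

We have given a short proof of the theorem of Katsirelos, Narodytska and Walsh
that enforcing DC on \DLex is NP-hard, even with 0/1 variables. A clause
becomes two neighbouring columns, a propositional variable becomes four
neighbouring rows, and a solution is decoded by looking at each clause and
each variable separately. For their polynomial time result with a bounded
number of rows, we kept their algorithm and spelled out the standard exchange
argument behind it.

\end{document}
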